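\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{mydef}{Definition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A near-optimal quantum algorithm for the contrast function of kernel independent component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel independent component analysis (KICA) separates $m$ mixed signals by minimizing a log-determinant built from regularized Gram matrices. Xu et al.\ gave a quantum algorithm for a sign-free surrogate of this contrast function. It costs $\tilde O(\xi^{-2}\epsilon^{-2})$, where $\epsilon$ is the precision and $\xi$ is a smallest eigenvalue. We estimate the original contrast function, for arbitrary whitened data and regularization $\kappa$, with $\tilde O(m\kappa^{-2/3}\epsilon^{-1})$ queries to the samples and no spectral assumption. We prove that this is optimal in $m$, $\kappa$ and $\epsilon$ simultaneously, up to logarithms. If the $q$-th moments are bounded, the optimal exponent of $1/\kappa$ is $(q+2)/(2q+2)$. In every case the classical query complexity is the square of the quantum one, again up to logarithms. We also reduce the cost of whitening from quadratic to linear in the condition number, which is optimal.
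\end{abstract}
\maketitle

\section{Introduction}

Independent component analysis (ICA) recovers statistically independent sources from observations of their linear mixtures \cite{Comon}. It is a standard approach to blind source separation for audio, images and biomedical recordings. Most ICA methods choose a contrast function, which measures how dependent a set of signals is, and minimize it over the possible unmixing matrices. Evaluating the contrast on a large sample is usually the expensive step.

The KICA method of Bach and Jordan \cite{BJ} uses the kernel generalized variance as its contrast. This quantity detects nonlinear dependence. It is the negative log-determinant of a matrix $\cR_\kappa$ assembled from $m$ Gram matrices, each of size $N\times N$ for $N$ samples.

Xu, Xue, Chen, Wu and Guo \cite{Xu} studied its evaluation on a quantum computer. Their circuit measures overlaps of eigenvectors and loses their signs. They therefore replace $\cR_\kappa$, written in the eigenbases of the Gram matrices, by its entrywise absolute value. Their main theorem estimates the determinant of this surrogate to relative error $\tilde O(\epsilon_1)$ at cost
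\begin{equation}
\tilde O\Big(\frac1{\xi^2\epsilon_1^2}+\frac{\mu_M^2}{\|M\|^{3/2}\epsilon_2}\Big).\label{old}
\end{equation}
Here $\xi$ is the smallest eigenvalue of the surrogate matrix, $M$ is the covariance matrix of the data, $\mu_M$ is its condition number, and $\epsilon_2$ is the whitening precision. Factors in $m$ and $\kappa$ are suppressed. We know of no later improvement and of no lower bound.

In this paper we estimate $\det\cR_\kappa$ itself, and we replace Eq.~\eqref{old} by
\begin{equation}
\tilde O\Big(\frac1{\epsilon_1}+\frac{\mu_M}{\|M\|\,\epsilon_2}\Big).\label{new}
\end{equation}
Each term is optimal for the task it pays for. We also determine the dependence of the first term on $m$ and $\kappa$, and we settle the classical query complexity. The latter does not grow with $N$. Hence the quantum advantage for this task is quadratic, and not exponential as suggested in Ref.~\cite{Xu}.

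Several neighboring problems have been studied. Classical work includes the consistency of kernel canonical correlations \cite{FBG}, sample bounds for regularized log-determinant divergences \cite{Minh}, and minimax rates for the Hilbert--Schmidt independence criterion \cite{KS}. Quantum work includes log-determinants of block-encoded matrices \cite{LS}, spectral approximation of tall matrices with a $\sqrt N$ dependence \cite{AG}, and independence testing \cite{Xiong}. Tang \cite{Tang} showed how classical sampling can remove an apparent exponential speedup.

We use the following known tools: ridge leverage scores \cite{AM}, their computation by gradually lowering the ridge \cite{KLMMS,Rudi}, quantum leverage-score sampling \cite{AG}, series estimators for log-determinants \cite{Bout}, and quantum mean estimation with reflections supplied by a quantum walk \cite{Mon,MNRS}. We add three things. The first is a linearization of the KICA contrast whose conditioning does not depend on $m$, $\kappa$ or the data. The second is a nearly unbiased estimator that needs only about as many samples as the effective dimension, and whose mean can be estimated by a walk on tuples of samples. The third is a matching family of whitened hard instances.

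Section~\ref{s2} recalls ICA and KICA. Section~\ref{s3} states the results and describes the algorithm. Section~\ref{s4} presents the lower bounds, and Section~\ref{s5} concludes. The remaining proofs are in the appendices.

\section{Independent component analysis: concepts and algorithm}\label{s2}

\subsection{ICA}

In the linear model one observes $\bm x=A\bm s\in\mathbb R^m$, where $m\ge2$, the matrix $A$ is invertible, and the components of $\bm s$ are independent. The task is to estimate $A^{-1}$, up to ordering and scaling of the sources. The data form an $m\times N$ matrix $X=(x_{ij})$ whose columns are the samples. All means and covariances of data below are empirical, with normalization $1/N$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\preceq$ for the positive semidefinite order.

\subsection{Preprocessing}

Let $M$ be the covariance matrix of $X$. Subtracting the mean and multiplying by $M^{-1/2}$ gives the whitened data $Y$, which have mean zero and covariance $I$. It then remains to search over $Z=WY$ with $W$ orthogonal. If an estimate $\tilde M$ is used in place of $M$, we write $\tilde Y$ for the result.

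\begin{mydef}
Let $2\le q\le\infty$. A data matrix $Z$ with row means $\bar z_i$ is $(q,B)$-bounded if $N^{-1}\sum_j|z_{ij}-\bar z_i|^q\le B^q$ for every $i$. For $q=\infty$ this means $|z_{ij}-\bar z_i|\le B$. We set
\begin{equation}
\alpha_q=\frac{q+2}{2q+2},\qquad\text{so that}\quad\alpha_2=\tfrac23,\quad\alpha_\infty=\tfrac12 .
\end{equation}
\end{mydef}

Every whitened data matrix is $(2,1)$-bounded.

\subsection{KICA}

Fix the Gaussian kernel $K(x,y)=e^{-(x-y)^2/2\sigma^2}$ and a parameter $0<\kappa\le1$. Let $K_i$ be the Gram matrix $(K(z_{ij},z_{ik}))_{j,k}$ after centering its rows and columns. Put
\begin{equation}
\Omega_i=K_i\Big(K_i+\frac{N\kappa}2I\Big)^{-1},\qquad
(\cR_\kappa)_{ii'}=\begin{cases}I,&i=i',\\ \Omega_i\Omega_{i'},&i\ne i',\end{cases}\qquad
J(Z)=-\ln\det\cR_\kappa .
\end{equation}
This is the contrast of Ref.~\cite{BJ}, with the scaling $N\kappa/2$ that the algorithm of Ref.~\cite{Xu} also uses. We discard no eigenvalues. Translating the rows of $Z$ does not change $J$, so the mean never has to be estimated.

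We do not estimate the surrogate of Ref.~\cite{Xu}. It was introduced only to accommodate the measurement, and at a repeated eigenvalue it can depend on the choice of eigenvectors. For example, with $m=2$ an off-diagonal block $\tau I_2$ gives the determinant $(1-\tau^2)^2$. Rotating one of the two bases by $\pi/4$ changes the surrogate to $1-2\tau^2$.

\section{Quantum algorithm for KICA}\label{s3}

\subsection{Main results}

\begin{mypro}\label{prob}
Given oracles $O_{z_i}|j\rangle|y\rangle=|j\rangle|y\oplus z_{ij}\rangle$ for the $s$-bit entries of $Z$, and given $0<\epsilon<1$, output $\tilde J$ such that $|\tilde J-J(Z)|\le\epsilon$ with probability at least $2/3$.
\end{mypro}

Then $e^{-\tilde J}$ estimates $\det\cR_\kappa$ with relative error at most $2\epsilon$. One \emph{query} reads a whole sample, that is, it calls each of the $m$ oracles once. A query to $W\tilde Y$ costs two queries to $X$. We treat $\sigma$ and $B$ as constants. The notation $\tilde O$ hides polylogarithmic factors in the parameters other than $N$. None of our query bounds depends on $N$.

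\begin{mythe}\label{t1}
On $(q,B)$-bounded data, a quantum algorithm solves Problem~\ref{prob} with
\begin{equation}
\tilde O\Big(\frac{m}{\kappa^{\alpha_q}\,\epsilon}\Big)
\end{equation}
queries and $\epsilon^{-1}\poly(m,1/\kappa,s,\log(N/\epsilon))$ elementary gates. A classical randomized algorithm solves it with $\tilde O(m^2\kappa^{-2\alpha_q}\epsilon^{-2})$ queries, in time $\epsilon^{-2}\poly(m,1/\kappa,s,\log(N/\epsilon))$.
\end{mythe}

\begin{mythe}\label{t2}
There are $c,\epsilon_0>0$, depending only on $\sigma$, with the following property. For all $m\ge2$, $0<\kappa\le1$, $2\le q\le\infty$ and $\epsilon\le\epsilon_0$, there is $N_0$ such that, whenever $N$ is a multiple of $N_0$, solving Problem~\ref{prob} on whitened $(q,2)$-bounded data requires at least $cm\kappa^{-\alpha_q}\epsilon^{-1}$ quantum queries, and at least $cm^2\kappa^{-2\alpha_q}\epsilon^{-2}$ classical queries.
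\end{mythe}

Thus the quantum complexity is $\tilde\Theta(m\kappa^{-2/3}/\epsilon)$ for arbitrary whitened data and $\tilde\Theta(m\kappa^{-1/2}/\epsilon)$ for bounded whitened data. For raw data we use the normalization of Ref.~\cite{Xu}.

\begin{mythe}\label{t3}
Suppose that $|x_{ij}-\bar x_i|\le1$ and that $M\succeq\lambda I$ for a known $\lambda>0$.
\begin{enumerate}
\item[(a)] For $\epsilon_2\le0.2$, a preprocessing step with $\tilde O(m^2/(\lambda\epsilon_2))$ queries finds $\tilde M$ with $\|\tilde M^{-1/2}-M^{-1/2}\|<\epsilon_2$. After it, $J(W\tilde Y)$ can be estimated within $\epsilon$, for any orthogonal $W$, with $\tilde O(m\kappa^{-2/3}/\epsilon)$ queries.
\item[(b)] After a preprocessing step with $\tilde O(m^{5/2}/(\kappa\sqrt\lambda\,\epsilon))$ queries, the same holds for the exactly whitened contrast $J(WY)$.
\item[(c)] For $\lambda\le1/4$ and suitable $N$, finding $\tilde M$ as in (a) requires $\Omega(1/(\lambda\epsilon_2))$ quantum queries.
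\end{enumerate}
In (a) and (b) the preprocessing succeeds with probability $0.9$. The gate counts exceed the query bounds by a factor $\poly(m,1/\kappa,s)$ and by polylogarithmic factors, including in $N$.
\end{mythe}

Taking $\lambda$ of the order of $\lambda_{\min}(M)=\|M\|/\mu_M\le1$ in part (a) gives Eq.~\eqref{new}. Its second term is smaller than that of Eq.~\eqref{old} by the factor $\sqrt{\mu_M/\lambda_{\min}(M)}$. Ref.~\cite{Xu} also treats nearly independent signals, where it reaches precision $\epsilon_1\epsilon_2$ at evaluation cost $\tilde O(\epsilon_1^{-2}\epsilon_2^{-1})$. Theorem~\ref{t1} reaches that precision at cost $\tilde O(\epsilon_1^{-1}\epsilon_2^{-1})$ with no assumption on the dependence.

The evaluation proceeds as follows. Here $d$ is a bound on the effective dimension of the Gram matrices.

\medskip
\noindent\textbf{Algorithm 1: Estimation of the contrast function.}
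\begin{enumerate}
\item Compute sampling weights for pairs of samples (Lemma~\ref{lweights}).
\item Draw a pilot batch of $\tilde O(d)$ weighted pairs and store it classically.
\item Use the pilot to define a function $F$ of $\tilde O(d)$ further pairs, with mean close to $J$ and variance $O(d)$ (Lemma~\ref{lest}).
\item Estimate the mean of $F$ with a quantum walk on tuples of pairs (Lemma~\ref{lmean}), and output the result.
\end{enumerate}

\subsection{Preprocessing on a quantum computer}

We estimate $M$ in relative error, after first approximating it to within a constant factor.

\begin{mylem}\label{lpre}
Under the hypotheses of Theorem~\ref{t3}, let $0<\eta\le1/2$. With $\tilde O(m^2/(\sqrt\lambda\,\eta))$ queries one finds, with probability $0.9$, a matrix $\tilde M\succ0$ such that $\Theta=\tilde M^{-1/2}M^{1/2}$ satisfies $\|\Theta-I\|_F\le\sqrt2\,\eta$ and $\|\Theta\|^2\le2$.
\end{mylem}

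The proof is in Appendix~\ref{apre}. It reuses the sampling procedure described next.

\subsection{Evaluation of the contrast function}

Let $\phi$ be a feature map of the kernel, so that $\langle\phi(x),\phi(y)\rangle=K(x,y)$. The data involve only finitely many feature vectors, so we regard these as real column vectors. For a uniformly random pair $\omega=(j,k)\in\{1,\dots,N\}^2$ define
\begin{equation}
\Phi(\omega)=\frac1{\sqrt\kappa}\bigoplus_{i=1}^m\big(\phi(z_{ij})-\phi(z_{ik})\big),\qquad C=\E\,\Phi\Phi^T,\qquad D=\cP(C).
\end{equation}
The map $\cP$ keeps the $m$ diagonal blocks and sets the others to zero; it preserves the order $\preceq$. We write $D_i$ for the blocks of $D$. Note that $\|\Phi\|^2\le2m/\kappa$, and that $C$ is $2/\kappa$ times the covariance matrix of the stacked features.

The first step is to express $J$ through matrices that are affine in $C$. Put $P=C+2I$ and $Q=D+P^{-1}$, and define
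\begin{align}
A_1&=I+D,&H_1&=\cP(\Phi\Phi^T),&S_1&=I+D,\\
A_2&=\begin{pmatrix}C+2I&-I\\ I&D\end{pmatrix},&H_2&=\Phi\Phi^T\oplus\cP(\Phi\Phi^T),&S_2&=P\oplus Q .
\end{align}
For $a=1,2$ we have $A_a=A_a^0+\E H_a$ with a constant matrix $A_a^0$. Also $H_a\succeq0$ and $\E H_a\preceq S_a$. The matrices $S_a$ are used only in the analysis. For $t>0$ define the leverage score
\begin{equation}
\ell_t(\omega)=\Phi^T(tI+C)^{-1}\Phi+\Phi^T(tI+D)^{-1}\Phi .\label{lev}
\end{equation}

\begin{mylem}\label{llin}
The following hold for all data.
\begin{enumerate}
\item[(i)] $J=2\ln\det A_1-\ln\det A_2$.
\item[(ii)] $\|S_a^{1/2}A_a^{-1}S_a^{1/2}\|\le2$ for $a=1,2$.
\item[(iii)] $\tr S_a^{-1}H_a(\omega)\le2\ell_1(\omega)$ for $a=1,2$. Moreover $\E\ell_t\le2d_{\rm eff}$ for $t\ge1$, where $d_{\rm eff}=\tr D(I+D)^{-1}$.
\item[(iv)] $|J(Z)-J(Z')|\le\dfrac{20\sqrt m}{\sigma\kappa}\,\dfrac{\|Z-Z'\|_F}{\sqrt N}$.
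\end{enumerate}
\end{mylem}

Part (ii) is the reason why no eigenvalue such as $\xi$ enters our bounds. The tails of the data enter only through $d_{\rm eff}$.

\begin{mylem}\label{ldim}
For $(q,B)$-bounded data, $d_{\rm eff}=O\big(m\kappa^{-1/(q+1)}\log(2/\kappa)\big)$.
\end{mylem}

From now on $d$ is the minimum of this explicit bound and $2m/\kappa$. Since $d_{\rm eff}\le\tr D\le2m/\kappa$, we have $\max\{1,d_{\rm eff}\}\le d\le2m/\kappa$.

The second step is importance sampling. A \emph{sampler} consists of a weight function $w(\omega)\ge1$ and a known number $\Gamma\ge\E w$. A \emph{draw} returns the pair $\omega$ and its two samples with probability $w(\omega)/(\Gamma N^2)$, and otherwise returns a blank. Allowing blanks saves us from having to know $\E w$. For a matrix-valued function $H$, put $\hat H=\Gamma H(\omega)/w(\omega)$, and put $\hat H=0$ on a blank. Then $\E\hat H=\E H$. We say that $w$ \emph{dominates} $(H,S)$ if
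\begin{equation}
H\succeq0,\qquad\E H\preceq S,\qquad\tr S^{-1}H(\omega)\le w(\omega)\ \text{ for all }\omega .
\end{equation}

\begin{mylem}\label{ldraw}
(i) If $w$ dominates $(H,S)$, then the average $\bar H$ of $\hat H$ over $O(\Gamma\log(2\Gamma/\delta))$ draws satisfies $\|S^{-1/2}(\bar H-\E H)S^{-1/2}\|\le1/16$ with probability $1-\delta$.

(ii) Suppose that $w$ is a known function of the two samples, $w\le\Lambda$, and $4\E w\le\Gamma\le\Lambda/2$. Then there is a unitary $V$ such that measuring $V|0\rangle$ gives a draw. It can be implemented within operator-norm error $\eta$ with $O(\sqrt{\Lambda/\Gamma}\log(\Lambda/\eta))$ queries.
\end{mylem}

\begin{mylem}\label{lweights}
Let $\Gamma=60d$ and $\Lambda=240m/\kappa$. With $\tilde O(\sqrt{md/\kappa})$ queries one finds, with probability $0.99$, a nonnegative combination $\hat C$ of $\tilde O(d)$ matrices $\Phi\Phi^T$ such that $\frac12(I+C)\preceq I+\hat C\preceq\frac32(I+C)$. It yields a weight function with $\max\{1,2\ell_1\}\le w\le\Lambda$ and $\E w\le\Gamma/4$.
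\end{mylem}

The third step is the estimator. Take a sampler with $w\ge2\ell_1$; by Lemma~\ref{llin}(iii) it dominates both pairs $(H_a,S_a)$. Let $\bar H_{a,0}$ be the averages of $\hat H_a$ over a pilot batch, and put $\hat A_a=A_a^0+\bar H_{a,0}$. Call the pilot \emph{good} if it satisfies the bound of Lemma~\ref{ldraw}(i) for $a=1,2$. Now take $r=\lceil\log_7(42\Gamma/\epsilon)\rceil$ further independent batches of $n=\lceil50\Gamma\rceil$ draws each, with averages $\bar H_{a,1},\dots,\bar H_{a,r}$. Define
\begin{equation}
\Delta_{a,l}=\hat A_a^{-1}(\bar H_{a,l}-\bar H_{a,0}),\qquad
F_a=\ln\det\hat A_a+\sum_{k=1}^r\frac{(-1)^{k-1}}k\tr(\Delta_{a,1}\cdots\Delta_{a,k}),\qquad F=2F_1-F_2 .\label{F}
\end{equation}

\begin{mylem}\label{lest}
For every fixed good pilot, $|\E F-J|\le\epsilon/2$, and the standard deviation of $F$ is at most $6\sqrt d$.
\end{mylem}

The last step is to estimate $\E F$. The function $F$ depends on $\nu=rn=\tilde O(d)$ draws. Treating it as a black box would cost $\nu$ uses of $V$ in every iteration of quantum mean estimation. Instead we keep the drawn samples in the quantum registers, so that evaluating $F$ needs no queries. Only the reflection about the joint state uses $V$, and about $\sqrt\nu$ uses suffice for it.

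\begin{mylem}\label{lmean}
Let $F$ be a known function of $\nu$ independent outcomes of measuring $V|0\rangle$, with standard deviation at most $v>\epsilon$. Then $\E F$ can be estimated within $\epsilon$, with probability $0.9$, by $\tilde O(\nu+\sqrt\nu\,v/\epsilon)$ uses of $V$ and $V^\dagger$.
\end{mylem}

The total is $\tilde O(d/\epsilon)$ uses of $V$, each of which costs $\tilde O(\sqrt{m/(\kappa d)})$ queries. This gives $\tilde O(\sqrt{md/\kappa}/\epsilon)$ queries. Appendix~\ref{athm} completes the proofs of Theorem~\ref{t1} and Theorem~\ref{t3}(a),(b).

\subsection{Optimization}

The preprocessing in Theorem~\ref{t3} is valid for all orthogonal $W$ at once, so it is performed only once. Suppose an outer optimizer requests $T$ values of the contrast, possibly adaptively. Taking the median of $O(\log T)$ runs for each request makes all answers accurate with high probability. The cost after preprocessing is then $\tilde O(Tm\kappa^{-2/3}/\epsilon)$ queries. We make no claim about the convergence of the outer, nonconvex optimization.

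\section{Lower bounds}\label{s4}

The hard instances hide their dependence in a small fraction $p$ of the samples, spread over $L$ magnitudes. Set
\begin{equation}
L=\lfloor4\kappa^{-1/(q+1)}\rfloor\ge4,\qquad 1/p=\lceil2\kappa^{-q/(q+1)}\rceil,\qquad a_k=k/4\quad(1\le k\le L).
\end{equation}
For $q=\infty$ the exponents are read as limits. Then $\frac13\kappa^{q/(q+1)}\le p\le\frac12\kappa^{q/(q+1)}$ and $p/L\ge\kappa/12$. Consider three types of random vector in $\mathbb R^m$. In each type the coordinates carry independent uniform signs, and their absolute values are as follows.
\begin{itemize}
\item Type 0: all equal a number $b$.
\item Type 1: they are $a_{k_1},\dots,a_{k_m}$, with independent uniform labels $k_i$.
\item Type 2: all equal $a_k$, for one uniform label $k$.
\end{itemize}
Let $\pi_\theta$ be the mixture of these types with weights $1-p$, $p(1-\theta)$ and $p\theta$. Its one-dimensional marginals do not depend on $\theta$. Since $pa_L^2\le1/2$, we can choose $b^2\le2$ so that each coordinate has variance one. The independent signs then make $\pi_\theta$ whitened. For finite $q$ its $q$-th moments are at most $2^{q/2}+pa_L^q\le2^{q/2}+1/2\le2^q$. For $q=\infty$ its entries are at most $\sqrt2$ in absolute value. So $\pi_\theta$ is $(q,2)$-bounded. Nothing below depends on the value of $b$, so it may be rounded to machine precision.

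The contrast depends only on the empirical distribution of the data. Write $J(\theta)$ for its value at $\pi_\theta$.

\begin{mylem}\label{lslope}
There is $c_1=c_1(\sigma)>0$ such that $J'(\theta)\ge c_1mL$ for $1/2\le\theta\le1$.
\end{mylem}

The next lemma is a three-symbol form of the lower bound for approximate counting \cite{NW}.

\begin{mylem}\label{lcount}
Let $1/p\ge2$ and $t,u\ge1$ be integers, and let $n=2t/p$. Consider distinguishing strings in $\{0,1,2\}^{un}$ with symbol counts $u(n-2t,t,t)$ from strings with counts $u(n-2t,t-1,t+1)$. This requires $\Omega(t/\sqrt p)$ quantum queries. For all sufficiently large $u$ it requires $\Omega(t^2/p)$ classical queries.
\end{mylem}

Both lemmas are proved in Appendix~\ref{alow}.

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $\epsilon_0=c_1/2$ and $t=\lfloor c_1mL/(6\epsilon)\rfloor\ge2$. Given a string as in Lemma~\ref{lcount}, replace each symbol by a fixed block of $(2L)^m$ samples whose empirical distribution is exactly the corresponding type. A query to these data can be simulated with two queries to the string.

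The data have distribution $\pi_{1/2}$ in the first case and $\pi_{1/2+1/(2t)}$ in the second. By Lemma~\ref{lslope} the two contrasts differ by at least $c_1mL/(2t)\ge3\epsilon$. A solution of Problem~\ref{prob} therefore distinguishes the two cases. Finally,
\begin{equation}
t/\sqrt p=\Omega\big(m\,\kappa^{-1/(q+1)}\kappa^{-q/(2q+2)}/\epsilon\big)=\Omega(m\kappa^{-\alpha_q}/\epsilon),
\end{equation}
and the classical bound is the square of this. We may take $N_0=u_0n(2L)^m$, where $u_0$ is the threshold for $u$ in Lemma~\ref{lcount}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}(c)]
Now take $1/p=\lfloor1/(2\lambda)\rfloor$, so that $2\lambda\le p\le4\lambda$, and take $t=\lfloor1/(5\epsilon_2\sqrt p)\rfloor\ge1$. Replace the symbol 2 by a list of $\{\pm1\}^m$, and each other symbol by two copies of $\{0\}\times\{\pm1\}^{m-1}$. Then $M=\operatorname{diag}(p\theta,1,\dots,1)\succeq\lambda I$, with $\theta=1/2$ or $\theta=1/2+1/(2t)$. The two matrices $M^{-1/2}$ differ in norm by
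\begin{equation}
\sqrt{2/p}\,\big(1-(1+1/t)^{-1/2}\big)\ge0.41/(t\sqrt p)>2\epsilon_2 .
\end{equation}
Lemma~\ref{lcount} gives the bound $\Omega(t/\sqrt p)=\Omega(1/(\lambda\epsilon_2))$.
\end{proof}

\section{Conclusion}\label{s5}

We have determined, up to logarithms, the quantum and classical query complexities of evaluating the KICA contrast on whitened data. The quantum complexity is $\tilde\Theta(m\kappa^{-\alpha_q}/\epsilon)$, and the classical complexity is its square. The algorithm computes no eigenvectors. It therefore applies to the original contrast and needs no assumption on small eigenvalues or eigenvalue gaps.

Several questions remain open. Our lower bounds count whole samples, and the complexity in terms of single entries may have a different dependence on $m$. We have not optimized the powers of $m$ and $1/\kappa$ in the preprocessing or in the gate count. It would also be useful to know whether queries can be shared among the evaluations made by the optimizer.

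\appendix

\section{Error analysis}

\subsection{Proof of Lemma~\ref{llin}}

(i) Let $\Psi_i$ be the matrix whose $j$-th row is the centered feature vector of $z_{ij}$, multiplied by $\sqrt{2/(N\kappa)}$. Then $\Psi_i\Psi_i^T=2K_i/(N\kappa)$ and $\Psi_i^T\Psi_{i'}=C_{ii'}$. Hence $\Omega_i=\Psi_i(I+D_i)^{-1}\Psi_i^T$. With $\Psi=\bigoplus_i\Psi_i$ we have $\Psi^T\Psi=D$ and
\begin{equation}
\cR_\kappa=I+\Psi(I+D)^{-1}(C-D)(I+D)^{-1}\Psi^T .
\end{equation}
Put $G=D^{1/2}(I+D)^{-1}$. Sylvester's determinant identity gives
\begin{equation}
\det\cR_\kappa=\det\big(I+G(C-D)G\big)=\frac{\det\big((I+D)^2+D(C-D)\big)}{\det(I+D)^2}=\frac{\det(I+DP)}{\det(I+D)^2}.\label{sylv}
\end{equation}
Taking a Schur complement, $\det A_2=\det P\det Q=\det(I+DP)>0$. This proves (i).

(ii) The case $a=1$ is immediate. For $a=2$ put $T=Q^{-1/2}P^{-1/2}$. Since $P^{-1}\preceq Q$, we have $\|T\|\le1$. Direct multiplication shows that
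\begin{equation}
S_2^{-1/2}A_2S_2^{-1/2}=\begin{pmatrix}I&-T^T\\ T&I-TT^T\end{pmatrix},\qquad
S_2^{1/2}A_2^{-1}S_2^{1/2}=\begin{pmatrix}I-T^TT&T^T\\ -T&I\end{pmatrix}.\label{inv}
\end{equation}
The block-diagonal part and the off-diagonal part of the last matrix each have norm at most one.

(iii) For a positive definite block matrix $U$, the Schur complement formula states that
\begin{equation}
v^T\big((U^{-1})_{ii}\big)^{-1}v=\min\{u^TUu:\ u_i=v\}.\label{schur}
\end{equation}
If $u_i=v$, then $u^TDu\ge v^TD_iv$. By Eq.~\eqref{schur} with $U=P^{-1}$, also $u^TP^{-1}u\ge v^T(D_i+2I)^{-1}v$. Adding these bounds and using Eq.~\eqref{schur} with $U=Q$ gives
\begin{equation}
\big((Q^{-1})_{ii}\big)^{-1}\succeq D_i+(D_i+2I)^{-1}\succeq\tfrac12(I+D_i),\qquad\text{so}\qquad\cP(Q^{-1})\preceq2(I+D)^{-1}.\label{PQ}
\end{equation}
Therefore $\tr S_2^{-1}H_2=\Phi^TP^{-1}\Phi+\Phi^T\cP(Q^{-1})\Phi\le2\ell_1$. Similarly $\tr S_1^{-1}H_1=\Phi^T(I+D)^{-1}\Phi\le\ell_1$.

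Next, Eq.~\eqref{schur} with $U=I+C$ gives $\cP((I+C)^{-1})\succeq(I+D)^{-1}$. Taking traces yields $\tr C(I+C)^{-1}\le d_{\rm eff}$. Hence $\E\ell_t\le\E\ell_1=\tr C(I+C)^{-1}+d_{\rm eff}\le2d_{\rm eff}$ for $t\ge1$.

(iv) Formula (i) defines $J$ for every $C\succeq0$. By Eq.~\eqref{inv}, its gradient with respect to $C$ is
\begin{equation}
2(I+D)^{-1}-P^{-1/2}(I-T^TT)P^{-1/2}-\cP(Q^{-1}).
\end{equation}
By Eq.~\eqref{PQ} this has norm at most $2+\frac12+2<5$. Thus $|J(Z)-J(Z')|\le5\|C-C'\|_1$. Put $\rho=\|Z-Z'\|_F/\sqrt N$. Since $\|\phi(x)-\phi(y)\|\le|x-y|/\sigma$, we have $\E\|\Phi-\Phi'\|^2\le2\rho^2/(\kappa\sigma^2)$. Consequently
\begin{equation}
\|C-C'\|_1\le\E\big[(\|\Phi\|+\|\Phi'\|)\|\Phi-\Phi'\|\big]\le\frac{4\sqrt m\,\rho}{\sigma\kappa},
\end{equation}
which proves (iv).\qed

\subsection{Proof of Lemma~\ref{ldim}}

For any orthogonal projection $\Pi$ in the feature space,
\begin{equation}
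\tr D_i(I+D_i)^{-1}\le\operatorname{rank}\Pi+\tr(I-\Pi)D_i\le\operatorname{rank}\Pi+\frac2{\kappa N}\sum_j\|(I-\Pi)\phi(z_{ij})\|^2 .
\end{equation}
Fix a center $x_0$ and write $u=(x-x_0)/\sigma$. Expanding the kernel shows that, in a suitable orthonormal basis, $\phi(x)$ has coordinates $e^{-u^2/2}u^l/\sqrt{l!}$ for $l\ge0$. If $|u|\le1$, the coordinates with $l\ge k$ have total squared norm at most $1/k!$. Choose $k=\lceil\log_2(2/\kappa)\rceil$, so that $1/k!\le\kappa$.

Let $R=B\kappa^{-1/(q+1)}$. Cover $[\bar z_i-R,\bar z_i+R]$ by $\lceil R/\sigma\rceil$ intervals of length $2\sigma$. Let $\Pi$ project onto the span of the first $k$ basis vectors for all their centers. By Markov's inequality, the fraction of samples outside the covered range is at most $\kappa^{q/(q+1)}$; for $q=\infty$ there are none. Since $\|\phi(x)\|=1$, we obtain
\begin{equation}
\tr D_i(I+D_i)^{-1}\le k\lceil R/\sigma\rceil+2+2\kappa^{-1/(q+1)} .
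\end{equation}
Summing over $i$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lest}}

Fix $a$ and drop it from the notation. Multiply $A$, $\hat A$ and $H$ on both sides by $S^{-1/2}$. This conjugates all the $\Delta_l$ by one matrix, and it shifts $\ln\det A$ and $\ln\det\hat A$ by the same amount. So we may assume $S=I$. Then
\begin{equation}
\tr\hat H\le\Gamma,\qquad\E H\preceq I,\qquad\tr\E H\le\min\{\Gamma,4d\},\qquad\|A^{-1}\|\le2,\qquad\|\hat A-A\|\le\tfrac1{16}.
\end{equation}
It follows that $\|\hat A^{-1}\|\le16/7<3$. The matrix $\Delta=\E\Delta_l=\hat A^{-1}(A-\hat A)$ satisfies $\|\Delta\|\le1/7$ and $\|\Delta\|_1\le3(\tr\E H+\tr\bar H_0)\le6\Gamma$.

\emph{Bias.} Since $A=\hat A(I+\Delta)$, we have $\det\hat A>0$ and
\begin{equation}
\ln\det A=\ln\det\hat A+\sum_{k\ge1}\frac{(-1)^{k-1}}k\tr\Delta^k .
\end{equation}
The batches are independent, so $\E\tr(\Delta_1\cdots\Delta_k)=\tr\Delta^k$. The bias of $F_a$ is therefore at most $6\Gamma\sum_{k>r}7^{1-k}=7^{1-r}\Gamma\le\epsilon/6$. The bias of $F=2F_1-F_2$ is at most $\epsilon/2$.

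\emph{Variance.} From $\hat H^2\preceq\Gamma\hat H$ we get $\E(\bar H_l-\E H)^2\preceq(\Gamma/n)I\preceq I/50$. Since $\Delta_l-\Delta=\hat A^{-1}(\bar H_l-\E H)$ has mean zero,
\begin{equation}
\E\,\Delta_l^T\Delta_l\preceq\big(\tfrac1{49}+\tfrac9{50}\big)I\preceq\tfrac14I .\label{contr}
\end{equation}
Telescoping the product and using cyclicity of the trace gives
\begin{equation}
\tr(\Delta_1\cdots\Delta_k)-\tr\Delta^k=\sum_{l=1}^k\tr\big[G_l(\bar H_l-\E H)\big],\qquad G_l=\Delta^{k-l}\Delta_1\cdots\Delta_{l-1}\hat A^{-1}.\label{tele}
\end{equation}
The matrix $G_l$ is independent of batch $l$. For any fixed $G$, the Cauchy--Schwarz inequality gives
\begin{equation}
(\tr G\hat H)^2\le\tr\hat H\cdot\tr(G\hat HG^T)\le\Gamma\tr(G\hat HG^T).
\end{equation}
Hence the $l$-th term in Eq.~\eqref{tele} has second moment at most
\begin{equation}
\frac\Gamma n\,\E\big\|G_l(\E H)^{1/2}\big\|_F^2\le\frac1{50}\,4^{1-k}\big\|\hat A^{-1}(\E H)^{1/2}\big\|_F^2\le\frac{36}{50}\,4^{1-k}d .
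\end{equation}
The first inequality applies $\|\Delta\|\le1/2$ and Eq.~\eqref{contr} to the $k-1$ factors, one at a time from the left. By the triangle inequality in $L^2$, the standard deviation of $F_a$ is at most $\sum_k\frac1k\cdot k\cdot2^{1-k}\sqrt d\le2\sqrt d$. That of $F$ is at most $6\sqrt d$.\qed

\section{Proofs of the algorithmic results}

\subsection{Proof of Lemma~\ref{ldraw}}

(i) We use the matrix Bernstein inequality with intrinsic dimension \cite[Theorem 7.7.1]{Tropp}, applied to both signs. It concerns independent centered symmetric matrices $X_l$ with $\|X_l\|\le\beta$ and $\sum_l\E X_l^2\preceq U$. For $\tau\ge\|U\|^{1/2}+\beta/3$ it gives
\begin{equation}
\Pr\Big[\Big\|\sum_lX_l\Big\|\ge\tau\Big]\le8\,\frac{\tr U}{\|U\|}\exp\Big(\frac{-\tau^2/2}{\|U\|+\beta\tau/3}\Big).
\end{equation}
Normalize so that $S=I$. For $n$ draws let $X_l=(\hat H_l-\E H)/n$. We can take $\beta=\Gamma/n$, and we have $\sum_l\E X_l^2\preceq(\Gamma/n)\E H$. Let $U$ be $\Gamma/n$ times the matrix obtained from $\E H$ by raising its largest eigenvalue to one. Then $\|U\|=\Gamma/n$ and $\tr U/\|U\|\le\Gamma+1$. The claim follows with $\tau=1/16$.

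(ii) Two queries and a controlled rotation prepare the state
\begin{equation}
\frac1N\sum_{\omega=(j,k)}|\omega\rangle|z_{\cdot j},z_{\cdot k}\rangle\Big(\sqrt{w(\omega)/\Lambda}\,|1\rangle+\sqrt{1-w(\omega)/\Lambda}\,|0\rangle\Big).
\end{equation}
Let $\gamma=\sqrt{\Lambda/\Gamma}>1$. The component flagged by $|1\rangle$ has norm $\sqrt{\E w/\Lambda}\le1/(2\gamma)$. Under this condition, uniform singular value amplification \cite[Theorem 30]{GSLW} multiplies that component by $\gamma(1+\theta)$ with $|\theta|\le\eta/2$. It uses the preparation circuit and its inverse $O(\gamma\log(\gamma/\eta))$ times, and its own ancilla is counted as part of the flag.

Define $V$ by following this circuit with the rotation, in the plane of the flagged and unflagged components, that corrects the factor to exactly $\gamma$. The angle of this rotation is at most $\eta$, so the circuit is within $\eta$ of $V$. In $V|0\rangle$ the pair $\omega$ is flagged with probability $w(\omega)/(\Gamma N^2)$. Unflagged outcomes are read as blanks.\qed

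\subsection{Proof of Lemma~\ref{lweights}}

We lower the ridge through powers of two, as in Refs.~\cite{KLMMS,Rudi}. For each such $t\ge1$ we find $\hat C_t\succeq0$ with
\begin{equation}
\tfrac12(tI+C)\preceq tI+\hat C_t\preceq\tfrac32(tI+C).\label{halve}
\end{equation}
For the first power of two with $t\ge2m/\kappa\ge\|C\|$, the choice $\hat C_t=0$ works.

Suppose that Eq.~\eqref{halve} holds. Applying $\cP$ gives the same relation between $D$ and $\cP(\hat C_t)$. Define $\hat\ell_t$ by substituting $\hat C_t$ and $\cP(\hat C_t)$ into Eq.~\eqref{lev}. Then $\frac23\ell_t\le\hat\ell_t\le2\ell_t$. The weight $w_t=1+3\hat\ell_t$ satisfies
\begin{equation}
w_t\ge2\ell_t\ge\ell_{t/2},\qquad\E w_t\le1+12d\le\Gamma/4,\qquad w_t\le1+12m/\kappa\le\Lambda .
\end{equation}
Also $\Gamma\le\Lambda/2$, because $d\le2m/\kappa$. If $t=1$, we output $\hat C_1$ and $w_1$.

Otherwise $w_t$ dominates $(\Phi\Phi^T,\frac t2I+C)$. By Lemma~\ref{ldraw}, an average over $\tilde O(d)$ draws gives $\hat C_{t/2}$ satisfying Eq.~\eqref{halve} for $t/2$. Each draw costs $\tilde O(\sqrt{m/(\kappa d)})$ queries. There are $O(\log(2m/\kappa))$ rounds, and a union bound over them finishes the proof.\qed

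\subsection{Proof of Lemma~\ref{lmean}}

Let $|\psi\rangle=V|0\rangle$ and $|\Psi\rangle=|\psi\rangle^{\otimes\nu}$. We use Montanaro's estimator \cite[Lemma 4 and Theorem 5]{Mon}. For a function of a measurement of $|\Psi\rangle$ with standard deviation at most $v$, it estimates the mean within $\epsilon$ with probability $2/3$. It uses polylogarithmically many copies of $|\Psi\rangle$ and $\tilde O(v/\epsilon)$ controlled reflections about $|\Psi\rangle$. Its other operations do not involve $V$. A median of repetitions raises the success probability to $0.95$.

One copy of $|\Psi\rangle$ costs $\nu$ uses of $V$. It remains to implement the reflection within error $\eta$ by $O(\sqrt\nu\log(1/\eta))$ uses. We follow the phase-estimation method of Ref.~\cite{MNRS}.

Add an index register and a flag qubit, and let $\Pi_0$ project them onto zero. Let $U$ prepare a uniform superposition of $l\in\{1,\dots,\nu\}$ and then flip the flag if the $l$-th register is orthogonal to $|\psi\rangle$. The test swaps that register into a fixed position, applies $V^\dagger$, checks for zero, applies $V$, and swaps back. Put $\Pi_1=U^\dagger|1\rangle\langle1|_{\rm flag}U$. On the range of $\Pi_0$,
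\begin{equation}
\Pi_0\Pi_1\Pi_0=\frac1\nu\sum_{l=1}^\nu\big(I-|\psi\rangle\langle\psi|\big)_l .
\end{equation}
The summands are commuting projections. The eigenvalues are therefore $k/\nu$ with $0\le k\le\nu$, and the kernel is spanned by $|\Psi\rangle$.

By Jordan's lemma, the unitary $(2\Pi_0-I)(I-2\Pi_1)$ fixes $|\Psi\rangle|0\rangle$. Every vector in the range of $\Pi_0$ orthogonal to this one is a combination of its eigenvectors with phases $\pm2\arcsin\sqrt{k/\nu}$, where $k\ge1$. These phases have absolute value at least $2/\sqrt\nu$. Phase estimation with $O(\sqrt\nu)$ steps returns zero with certainty on the fixed vector, and with probability at most $1/2$ on the other eigenvectors.

Run $O(\log(1/\eta))$ such estimations coherently, flip the sign unless all of them return zero, and undo them. This is the reflection up to error $\eta$, and the sign flip can be controlled. Taking $\eta$ much smaller than the inverse of the number of reflections proves the lemma.\qed

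\subsection{Proof of Lemma~\ref{lpre}}\label{apre}

The proof of Lemma~\ref{lweights} uses only that $\Phi$ is determined by two samples, that $\|\Phi\|^2\le2m/\kappa$, and that $d_{\rm eff}\le d\le2m/\kappa$. Apply it to $\Phi=(x_{\cdot j}-x_{\cdot k})/\sqrt{2\lambda}$, with a single block, with $d=m$, and with $\lambda\le1$ in place of $\kappa$. In this case $C=M/\lambda\succeq I$. With $\tilde O(m/\sqrt\lambda)$ queries we obtain $\hat M=\lambda(I+\hat C)$ such that $\frac12M\preceq\hat M\preceq3M$ and $\hat M\succeq\lambda I$.

Put $u=\hat M^{-1/2}(x_{\cdot j}-x_{\cdot k})/\sqrt2$. Then $\E uu^T=\hat M^{-1/2}M\hat M^{-1/2}$. We have $\|u\|^2\le2m/\lambda$ and $\E\|u\|^2\le2m$, so $\E\|uu^T\|_F^2\le4m^2/\lambda$.

We now use the multivariate mean estimator of Ref.~\cite[Theorem 3.5]{CHJ}. For a random vector of dimension $h$ with covariance $\Sigma$, and for $n>h$, it achieves Euclidean error $\sqrt{h\tr\Sigma}\,(\log h)/n$ with probability $2/3$ using $\tilde O(n)$ queries. Take $h=m^2$, amplify the success probability by repetition, and symmetrize. With $\tilde O(m^2/(\sqrt\lambda\,\eta))$ queries this gives $\hat U$ with $\|\hat U-\E uu^T\|_F\le\eta/3$. For the gate bound one may instead estimate the $m^2$ entries separately by Ref.~\cite{Mon}, which costs only a further factor $\poly(m)$.

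Set $\tilde M=\hat M^{1/2}\hat U\hat M^{1/2}$. Then $\|M^{-1/2}(\tilde M-M)M^{-1/2}\|_F\le\eta$. In particular $\tilde M\succeq M/2$, so $\|\Theta\|^2\le2$.

Let $e$ and $f$ be unit eigenvectors of $\tilde M^{1/2}$ and $M^{1/2}$, with eigenvalues $x$ and $y$. Then
\begin{equation}
e^T\tilde M^{-1/2}(\tilde M-M)M^{-1/2}f=\Big(\frac xy-\frac yx\Big)e^Tf=\Big(1+\frac xy\Big)\,e^T(I-\Theta)f .
\end{equation}
Summing the squares over both eigenbases gives $\|I-\Theta\|_F\le\|\tilde M^{-1/2}(\tilde M-M)M^{-1/2}\|_F\le\|\Theta\|\,\eta\le\sqrt2\,\eta$.\qed

\subsection{Proofs of Theorem~\ref{t1} and Theorem~\ref{t3}(a),(b)}\label{athm}

\emph{Quantum queries.} Lemma~\ref{lweights} provides a sampler with $\Gamma=60d$. By Lemma~\ref{ldraw}(i), a pilot of $\tilde O(d)$ draws is good with probability $0.99$. Apply Lemma~\ref{lmean} to $F$, with $\nu=rn=\tilde O(d)$, $v=6\sqrt d$ and precision $\epsilon/2$. By Lemma~\ref{lest} the output is within $\epsilon$ of $J$.

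The procedure uses $V$ a total of $T=\tilde O(d/\epsilon)$ times. Implementing $V$ within error $1/(100T)$ changes the success probability by at most $0.02$. The overall success probability exceeds $2/3$. By Lemmas~\ref{ldraw}(ii) and~\ref{ldim}, the number of queries is
\begin{equation}
\tilde O\Big(\frac d\epsilon\sqrt{\frac m{\kappa d}}\Big)=\tilde O\Big(\frac m\epsilon\,\kappa^{-\frac12-\frac1{2q+2}}\Big)=\tilde O\Big(\frac m{\kappa^{\alpha_q}\epsilon}\Big).
\end{equation}

\emph{Classical queries.} Take $w\equiv\Gamma=8m/\kappa\ge2\ell_1$. A draw is then a uniformly random pair. The pilot and each evaluation of $F$ cost $\tilde O(m/\kappa)$ queries. Keep one pilot and average $O(d/\epsilon^2)$ independent copies of $F$. Lemma~\ref{lest} and Chebyshev's inequality give error at most $\epsilon$ with probability $2/3$. The total is $\tilde O(md/(\kappa\epsilon^2))=\tilde O(m^2\kappa^{-2\alpha_q}\epsilon^{-2})$ queries.

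\emph{Gates and time.} One evaluation of $w_t$ or $F$ involves $\tilde O(m/\kappa)$ pairs. In each block, restrict to the span of their feature vectors. On the orthogonal complement, $\hat A_a$ equals $A_a^0$ and has determinant one, and the $\Delta_{a,l}$ vanish. The restriction therefore changes neither $F$ nor $w_t$. Coordinates on the span are given by the square root of the Gram matrix of these vectors, which is computed from the kernel.

So $w_t$ and $F$ are evaluated by linear algebra in dimension $\tilde O(m^2/\kappa)$. All matrices that are inverted have norm and inverse norm at most $\poly(m/\kappa)$. For $\hat A_2$ this follows from Eq.~\eqref{inv} applied to the pilot covariance. Products have at most $r$ factors. Hence polylogarithmically many bits of precision make all rounding errors negligible. These evaluations and the register swaps of Lemma~\ref{lmean} are performed $\tilde O(\poly(m/\kappa)/\epsilon)$ times in the quantum algorithm. The classical algorithm evaluates $F$ only $O(d/\epsilon^2)$ times. This proves Theorem~\ref{t1}.

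\emph{Raw data.} Apply Lemma~\ref{lpre}. Since $\tilde Y=\Theta Y$, every row of $W\tilde Y$ has variance at most $\|\Theta\|^2\le2$. Theorem~\ref{t1} therefore applies with $q=2$ and $B=\sqrt2$.

For (a), take $\eta=\epsilon_2\sqrt\lambda/2$. Then $\|\tilde M^{-1/2}-M^{-1/2}\|=\|(\Theta-I)M^{-1/2}\|<\epsilon_2$.

For (b), take $\eta=\min\{1/2,\epsilon\sigma\kappa/(60\sqrt m)\}$. Because $Y$ is whitened, $\|W\tilde Y-WY\|_F/\sqrt N=\|\Theta-I\|_F\le\sqrt2\,\eta$. Lemma~\ref{llin}(iv) gives $|J(W\tilde Y)-J(WY)|\le\epsilon/2$ for all orthogonal $W$. It remains to estimate $J(W\tilde Y)$ within $\epsilon/2$.\qed

\section{Analysis of the hard instances}\label{alow}

\subsection{Proof of Lemma~\ref{lslope}}

Put $e_k=\frac12(\phi(a_k)+\phi(-a_k))$ for $1\le k\le L$, and $e_0=\frac12(\phi(b)+\phi(-b))$. Let $\bar e$ be the average of $e_1,\dots,e_L$. Conditionally on the type and the labels, the coordinates of a sample are independent. The law of total covariance shows that every off-diagonal block of $C$ equals $\Sigma_0+\theta\Sigma_1$, where
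\begin{equation}
\Sigma_0=\frac{2p(1-p)}\kappa(\bar e-e_0)(\bar e-e_0)^T,\qquad\Sigma_1=\frac{2p}\kappa\Big(\frac1L\sum_{k=1}^Le_ke_k^T-\bar e\bar e^T\Big).
\end{equation}
Every diagonal block equals $D_1=\Sigma_0+\Sigma_1+\Sigma_{\rm odd}$, independently of $\theta$. Here $\Sigma_{\rm odd}\succeq0$ is the contribution of the signs. It is supported on the span of the vectors $\phi(x)-\phi(-x)$, and these are orthogonal to all the $e_k$.

Let $G=D_1^{1/2}(I+D_1)^{-1}$, $T_\theta=G(\Sigma_0+\theta\Sigma_1)G$ and $T'=G\Sigma_1G$. Then $0\preceq\theta T'\preceq T_\theta\preceq D_1^2(I+D_1)^{-2}\prec I$. The $m\times m$ matrix with zero diagonal and ones elsewhere has the eigenvalue $m-1$ once and the eigenvalue $-1$ with multiplicity $m-1$. Equation~\eqref{sylv} therefore gives
\begin{equation}
J(\theta)=\tr f(T_\theta),\qquad f(x)=-(m-1)\ln(1-x)-\ln(1+(m-1)x).
\end{equation}
For $0\le x<1$ we have $f'(x)=\dfrac{m(m-1)x}{(1-x)(1+(m-1)x)}\ge(m-1)x$. Hence
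\begin{equation}
J'(\theta)=\tr\big[f'(T_\theta)T'\big]\ge(m-1)\tr(T_\theta T')\ge(m-1)\,\theta\tr T'^2 .\label{slope}
\end{equation}

It remains to bound $\tr T'^2$ from below. The Gram matrix of the kernel on the lattice $\frac14\mathbb Z$ is a Toeplitz matrix. By Poisson summation its symbol is $4\sigma\sqrt{2\pi}\sum_{l\in\mathbb Z}e^{-8\sigma^2(x+2\pi l)^2}$. This function of $x$ is continuous, periodic and positive, so it has a minimum $g=g(\sigma)>0$. Every finite principal submatrix is then at least $gI$. In particular $\|\sum_{k=1}^Lc_ke_k\|^2\ge\frac g2\sum_kc_k^2$ for all real $c_k$.

By eigenvalue interlacing, $\Sigma_1$ has $L-1$ eigenvalues of size at least $pg/(\kappa L)\ge g/12$. The same holds for $\Sigma_0+\Sigma_1$. Since $\Sigma_{\rm odd}$ has orthogonal support, $T_1=h(\Sigma_0+\Sigma_1)$ for the increasing function $h(x)=x^2/(1+x)^2$. Finally, $T_1-T'$ has rank at most one. So $T'$ has at least $L-2\ge L/2$ eigenvalues of size at least $h(g/12)$. Equation~\eqref{slope} now proves the lemma with $c_1=h(g/12)^2/8$.\qed

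\subsection{Proof of Lemma~\ref{lcount}}

For the quantum bound we may take $u=1$, since the symbols of a string can be repeated at no cost. We use the adversary theorem of Ambainis \cite[Theorem 6]{Amb}. Suppose that a relation pairs every input $x$ of the first kind with at least $k$ inputs $y$ of the second kind, and every $y$ with at least $k'$ inputs $x$. Let $l_{x,i}$ and $l_{y,i}$ count the partners of $x$ and of $y$ that differ from it at position $i$. If $l_{x,i}l_{y,i}\le l$ for all related pairs with $x_i\ne y_i$, then $\Omega(\sqrt{kk'/l})$ queries are necessary.

Put $n_0=n-2t\ge t/p$. Relate $x$ to each $y$ obtained by changing one of its 1s to 0 and one of its 0s to 2. Then $k=tn_0$ and $k'=(t+1)n_0$. At a position changed from 1 to 0, we have $l_{x,i}=n_0$ and $l_{y,i}=t+1$. At a position changed from 0 to 2, we have $l_{x,i}=t$ and $l_{y,i}=n_0$. So $l=(t+1)n_0$ is admissible, and the bound is $\Omega(\sqrt{tn_0})=\Omega(t/\sqrt p)$.

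For the classical bound, permute the string uniformly at random. Any $T$ distinct adaptive queries then sample without replacement. Their distribution is within total variation distance $T^2/(un)$ of $T$ independent samples. This is at most $1/100$ for all $T\le t^2/p$ once $u$ is large.

The two distributions of a single symbol have $\chi^2$ divergence $2/(tn)=p/t^2$, which bounds their squared Hellinger distance. The squared Hellinger distance is subadditive over products. Hence the two distributions of $T$ independent symbols have total variation distance $O(\sqrt{Tp}/t)$. A constant distinguishing advantage requires $T=\Omega(t^2/p)$.\qed

\begin{thebibliography}{99}
\bibitem{Comon} P. Comon, Independent component analysis, a new concept?, Signal Processing \textbf{36}, 287 (1994).
\bibitem{BJ} F. R. Bach and M. I. Jordan, Kernel independent component analysis, J. Mach. Learn. Res. \textbf{3}, 1 (2002).
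\bibitem{Xu} X.-F. Xu, C. Xue, Z.-Y. Chen, Y.-C. Wu, and G.-P. Guo, An efficient quantum algorithm for independent component analysis, arXiv:2311.12529.
\bibitem{FBG} K. Fukumizu, F. R. Bach, and A. Gretton, Statistical consistency of kernel canonical correlation analysis, J. Mach. Learn. Res. \textbf{8}, 361 (2007).
\bibitem{Minh} Minh Ha Quang, Kullback--Leibler and R\'enyi divergences in reproducing kernel Hilbert space and Gaussian process settings, arXiv:2207.08406.
\bibitem{KS} F. Kalinke and Z. Szab\'o, The minimax rate of HSIC estimation for translation-invariant kernels, arXiv:2403.07735.
\bibitem{LS} A. Luongo and C. Shao, Quantum algorithms for spectral sums, arXiv:2011.06475.
\bibitem{AG} S. Apers and S. Gribling, Quantum speedups for linear programming via interior point methods, arXiv:2311.03215.
\bibitem{Xiong} Z. Xiong, An efficient quantum algorithm for independence testing, arXiv:2611.36524.
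\bibitem{Tang} E. Tang, A quantum-inspired classical algorithm for recommendation systems, STOC (2019).
\bibitem{AM} A. El Alaoui and M. W. Mahoney, Fast randomized kernel methods with statistical guarantees, arXiv:1411.0306.
\bibitem{KLMMS} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, Single pass spectral sparsification in dynamic streams, FOCS (2014).
\bibitem{Rudi} A. Rudi, D. Calandriello, L. Carratino, and L. Rosasco, On fast leverage score sampling and optimal learning, NeurIPS (2018).
\bibitem{Bout} C. Boutsidis, P. Drineas, P. Kambadur, E.-M. Kontopoulou, and A. Zouzias, A randomized algorithm for approximating the log determinant of a symmetric positive definite matrix, Linear Algebra Appl. \textbf{533}, 95 (2017).
\bibitem{Mon} A. Montanaro, Quantum speedup of Monte Carlo methods, arXiv:1504.06987.
\bibitem{MNRS} F. Magniez, A. Nayak, J. Roland, and M. Santha, Search via quantum walk, SIAM J. Comput. \textbf{40}, 142 (2011).
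\bibitem{NW} A. Nayak and F. Wu, The quantum query complexity of approximating the median and related statistics, STOC (1999).
\bibitem{Tropp} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, arXiv:1806.01838.
\bibitem{CHJ} A. Cornelissen, Y. Hamoudi, and S. Jerbi, Near-optimal quantum algorithms for multivariate mean estimation, arXiv:2111.09787.
\bibitem{Amb} A. Ambainis, Quantum lower bounds by quantum arguments, arXiv:quant-ph/0002066.
\end{thebibliography}

\end{document}
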